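# Undecidability of Grid Convergence in Separably-infinite Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common first step in solving an infinite linear program is to restrict its index sets to grids. We study this step for separably-infinite programs with one-dimensional index sets and rational polynomial data, when both index sets receive the uniform grid of mesh $1/N$. No algorithm decides whether the grid values converge to the true value. When some grid gives the true value, the first such grid has no computable bound. These results hold in a fixed dimension and under all the duality hypotheses of Charnes, Gribik and Kortanek. For semi-infinite programs with the same kind of data, convergence is decidable. Assuming the single-fold Diophantine representation theorem announced in 2026, we also construct one program whose grid values converge at no computable rate. In these examples one of the two constraint sets is an unbounded cone. If both sets are bounded and the moment cones are closed, the values converge, but exactness of the grids remains undecidable.

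**Key Words:** Separably-infinite Programming, Semi-infinite Programming, Discretization, Moment Cone, Hilbert's Tenth Problem.

## 1. Introduction

Problems in statistics and economics led Charnes, Gribik and Kortanek [4] to linear programs that couple an infinite family of inequalities with an infinite family of columns. They named these programs separably-infinite and later applied them to saddle value problems [5]. In [4] they prove a duality theorem, bound the supports of optimal solutions, and derive a nonlinear system for the optimum.

That system is modeled on the method of Gustafson and Kortanek [7], in which a finite linear program on a grid supplies the starting point for Newton's method. To complete the analogy one would like a test for convergence of the grid programs and an estimate of the mesh required. For semi-infinite programs, convergence conditions are given in [6], [12] and rates in [14].

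We show that, for uniform grids, the hypotheses of [4] allow neither an effective test nor a computable estimate. The obstacle is not the program itself, whose value is a computable algebraic number. It is the interaction of the two discretizations. Discarding inequalities enlarges the feasible set, while discarding columns shrinks it. Played against each other, the two effects perform exact arithmetic on the number of grid points. This lets a grid program test whether a tuple of integers encoded in $N$ solves a Diophantine equation.

Hilbert's tenth problem has long been used to prove undecidability in integer programming [8]. The programs below have no integer variables. The closest result on a sequence of convex approximations that we know is due to Vargas [16], who proves that finite convergence of the Lasserre hierarchy is NP-hard to decide. On the arithmetic side, Adamczewski and Konieczny [1] prove that equality is undecidable for sequences built from polynomials and the floor function. Reading a tuple out of one integer by rounding, as we do in Lemma 4, is an idea familiar from that setting and from the classical pairing functions.

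## 2. A Discretization of a Semi-infinite Program

Let $S,Q\subseteq\mathbb R$, $(u,u_{n+1}):S\to\mathbb R^{n+1}$, $(v,v_{m+1}):Q\to\mathbb R^{m+1}$, $c\in\mathbb R^n$, $b\in\mathbb R^m$ and $A\in\mathbb R^{m\times n}$. The functions $\lambda$ and $\eta$ below are always non-negative and finitely supported. The dual pair of [4] is the following.

**Program P:** Find $V_P=\inf\ c^Tx-\sum_{r\in Q}v_{m+1}(r)\eta(r)$ over $x$ and $\eta$ such that

$$u^T(t)x\ge u_{n+1}(t)\quad(t\in S),\tag{1a}$$

$$Ax+\sum_{r\in Q}v(r)\eta(r)=b.\quad //\tag{1b}$$

**Program D:** Find $V=\sup\ \sum_{t\in S}u_{n+1}(t)\lambda(t)-b^Ty$ over $y$ and $\lambda$ such that

$$\sum_{t\in S}u(t)\lambda(t)-A^Ty=c,\tag{2a}$$

$$v^T(r)y\ge v_{m+1}(r)\quad(r\in Q).\quad //\tag{2b}$$

Write $K_S$ and $K_Q$ for the solution sets of (1a) and (2b). The moment cone $C_S$ is generated by $(0,1)$ and the vectors $(u(t),-u_{n+1}(t))$, and $C_Q$ is defined likewise. The hypotheses of [4] are these.

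- **(A1)** $u_{n+1}=0$, or $K_S$ is non-empty and bounded.
- **(A2)** $K_Q$ is non-empty and bounded.
- **(A3)** $C_S$ is closed.
- **(A4)** The data are continuously differentiable near $S$ and $Q$.

Under (A1)–(A3), a finite $V_P$ equals $V$, and $V$ is attained [4, Theorem 1].

We call a program *polynomial* if $S$ and $Q$ are finite disjoint unions of compact intervals with integer endpoints, single points being allowed, the data are rational polynomials on each component, and $A,b,c$ are rational. Then (A4) holds. If some $x$ satisfies all of (1a) strictly, then $(x,1)$ is positive on the compact set of generators of $C_S$, so $C_S$ is closed. The same applies to $C_Q$.

By Carathéodory's theorem, $n+1$ support points suffice in Program D. Tarski's decision method [15] therefore computes $V$, which is algebraic or infinite.

Put $h=1/N$ and $G_N=h\mathbb Z$.

**Program D$_N$:** Find the value $V_N$ of Program D with $S$ and $Q$ replaced by $S\cap G_N$ and $Q\cap G_N$. //

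An infeasible program has value $-\infty$. When $Q$ is finite, Program D is the usual dual of a semi-infinite program, and convergence can already fail. For example, maximize $\sum\lambda(t)$ on $[0,2]$ subject to $\sum\lambda(t)\le1$ and $\sum(t^2-2)^2\lambda(t)=0$. Then $V=1$ and $V_N=0$. With $(2t-1)^2$ in place of $(t^2-2)^2$, the values $V_N$ alternate. The next theorem shows that such failures can always be predicted. Its proof is a simple form of facial reduction [2].

**Theorem 1:** Given a polynomial program with $Q$ finite, one can compute $M\ge1$ such that $V_N$ has a limit in $[-\infty,\infty]$ along each residue class modulo $M$. Each limit can be computed and bounds $V_N$ from above on its class. A finite limit is algebraic and is approached at a computable rate.

**Proof:** We use induction on the number of nondegenerate intervals in $S$. Every feasible solution of Program D$_N$ is feasible for Program D, so $V_N\le V$. If there are no such intervals, or if Program D is infeasible, then $V_N=V$.

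Otherwise, for each nondegenerate component $I$, let $T_I$ be the set of $t\in I$ such that $\lambda(t)>0$ in some feasible solution. We may restrict to solutions with at most $n$ further support points. Hence $T_I$ is a semialgebraic set that can be computed.

*Case 1: Some $T_I$ is finite.* Let $M_0$ be a common denominator of its rational elements. Within $I$, Program D$_N$ can use only $T_I\cap G_N$, and this set depends only on $N$ modulo $M_0$. For each residue, replace $I$ by that finite set, relabeled by integers, and apply the induction hypothesis.

*Case 2: Every $T_I$ is infinite.* Let $\Delta$ bound the degrees of the data. Averaging gives a feasible solution with at least $\Delta+1$ support points in every $I$. Mixing it with other feasible solutions gives solutions with the same property whose objective values tend to $V$.

Fix one of them, and move each support point to a nearest grid point. The moments $\sum_{t\in I}t^j\lambda(t)$, $0\le j\le\Delta$, change by $O(h)$. For large $N$, the Vandermonde matrix of $\Delta+1$ of the moved points has a bounded inverse. A change of $O(h)$ in their weights therefore restores the moments and keeps the weights positive. This gives a feasible solution of Program D$_N$ with the same objective value. Thus $V_N\to V$.

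For any prescribed accuracy, the fixed solution can be found with algebraic entries by Tarski's method. The threshold on $N$ can then be computed. //

**Remark 1:** For finite $Q$ one can thus decide whether $V_N\to V$, and whether $V_N>0$ for some $N$. After a change of sign, Program P has the form of Program D. Theorem 1 therefore has a counterpart for Program P when $S$ is finite.

## 3. Arithmetic in Separably-infinite Programming

We first allow many families of inequalities and columns. Section 4 merges them into one of each.

A *level* is an integer $N\ge2^{12}$ or the symbol $\infty$. At level $\infty$ put $h=0$ and $G_\infty=\mathbb R$. Let

$$\gamma(t)=(1,t,t^2,t^3,t^4),\qquad \pi(t)=t^3-2t,\qquad W_N=\{t\in G_N:\pi(t)^2\le h\}.$$

Since $|\pi(t)|\ge4$ for $|t|\ge2$, we have $W_N\subset(-2,2)$. Also $W_\infty=\{0,\pm\sqrt2\}$.

A *block system* consists of a finite vector $y$ of real variables, finitely many homogeneous linear inequalities in $y$, and finitely many blocks. A *block* is a pair $(g,\mu)$, where $g(r)$ is a polynomial of degree at most 4 and $\mu\in\mathbb R^5$, both depending linearly on $y$. All coefficients are rational.

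Suppose that $y$ satisfies the linear inequalities. It is a *strong solution* at level $N$ if every block satisfies

$$g\ge0\text{ on }G_N,\qquad \mu\in\operatorname{cone}\{\gamma(t):t\in W_N\}.$$

It is a *weak solution* if every block satisfies

$$g\ge0\text{ on }W_N,\qquad \mu\in\operatorname{cone}\{\gamma(t):t\in G_N\}.$$

A real sequence $\varphi=(\varphi_N)$, indexed by the levels, is *realizable* if there are a block system with distinguished variables $z,w$ and a constant $C$ with the following properties.

- **(R1)** At every level, each real value of $z$ extends to a strong solution with $w=\varphi_Nz$ and $\|y\|_\infty\le C|z|$.
- **(R2)** At every finite level, every weak solution has $w=\varphi_Nz$.

It is enough to find such a system that imposes $z\ge0$ and satisfies (R1) for $z\ge0$. Two copies, linked by $z=z'-z''$ and $w=w'-w''$, then give the general case.

If $x$ is a variable, $[\varphi x]$ denotes the variable $w$ of a fresh copy of the system for $\varphi$, whose variable $z$ is set equal to $x$. All constructions below are effective, including their constants $C$.

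**Lemma 1:** Rational constants are realizable, and so are sums and products of realizable sequences.

**Proof:** Use the equations $w=qz$, $w=[\varphi z]+[\psi z]$ and $w=[\varphi[\psi z]]$. //

The next lemma uses both parts of a separably-infinite program. The inequalities bound a minimum from one side, and the columns bound it from the other.

**Lemma 2:** Let $f(t)=\sum_{i=0}^4f_it^i$ have realizable coefficients. Suppose that at each level $f$ attains its minimum $\nu_N$ over $G_N$ at a point $\tau_N\in W_N$. Then $\nu$ is realizable. If the minimizer is unique at every finite level, then $\tau$ is realizable too.

**Proof:** Take variables $z\ge0$, $w$ and $\mu_1,\dots,\mu_4$, and put $\mu_0=z$. Impose the block and the equation

$$g(r)=\sum_{i=0}^4[f_iz]\,r^i-w,\qquad \mu=(\mu_0,\dots,\mu_4),\qquad w=\sum_{i=0}^4[f_i\mu_i].$$

The values $w=\nu_Nz$ and $\mu=z\gamma(\tau_N)$ extend to a strong solution of size $O(z)$.

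In a weak solution at a finite level, $g(\tau_N)\ge0$ gives $w\le\nu_Nz$. Write $\mu=\sum_{t\in G_N}\lambda(t)\gamma(t)$. Then $\sum\lambda(t)=z$ and

$$w=\sum\lambda(t)f(t)\ge\nu_Nz.$$

So $w=\nu_Nz$, and $\lambda$ is supported on minimizers. If there is only one minimizer, then $\mu_1=\tau_Nz$. //

Let $\delta_N=\min\{(t^2-2)^2:t\in G_N\}$, so that $\delta_\infty=0$.

**Lemma 3:** The minimum $\delta_N$ is attained in $W_N$, and $h^4\le\delta_N\le9h^2$. The sequences $\delta$ and $h$ are realizable.

**Proof:** There is a minimizer $\tau$ within $h$ of $\sqrt2$. Hence $|\tau^2-2|\le3h$ and $\pi(\tau)^2\le25h^2\le h$. At a finite level, $N^2(\tau^2-2)$ is a nonzero integer, which gives the lower bound. By Lemma 2, $\delta$ is realizable.

To realize $h$, take variables $z\ge0$, $w$, $\mu_3$, $\mu_4$ and the block

$$g(r)=zr^2-wr,\qquad \mu=(z,[\delta z],[\delta w],\mu_3,\mu_4).$$

Both $0$ and $h$ lie in $W_N$. In a weak solution at a finite level, $g(h)\ge0$ gives $w\le hz$. Since $t^2\ge ht$ on $G_N$, we also have $\delta_Nw\ge h\delta_Nz$. As $\delta_N>0$, it follows that $w=hz$.

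Conversely, let $w=hz$. Then $g(r)=zr(r-h)\ge0$ on $G_N$. At a finite level, put weight $z\delta_N/h\le z$ at $h$ and the rest of the total weight $z$ at $0$. At level $\infty$, put weight $z$ at $0$. These weights have the required first three moments, and they define $\mu_3$ and $\mu_4$. This proves (R1). //

We now read a tuple of integers out of $N$. For an integer $M\ge1$, let $\rho(M)$ be the integer $j$ that minimizes $j^4-4Mj$. It is a rounded cube root of $M$. The successive differences of $j^4-4Mj$ are odd and strictly increasing. So the minimizer is unique and is characterized by

$$j^4-(j-1)^4<4M<(j+1)^4-j^4.\tag{3}$$

This forces $j\ge1$, and then the left side is at least $j^3$. Together with the expansion of (3), this gives

$$1\le\rho(M)<2M^{1/3},\qquad \rho(M)=j\ \text{ whenever } j\ge2\text{ and }|M-j^3|\le j.\tag{4}$$

Fix $s\ge2$. Put $j_0=N$ and $j_i=\rho(j_{i-1})$ for $1\le i\le s$. The *code* of $N$ is the vector $\zeta(N)\in\mathbb Z^s$ with

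$$\zeta_i=j_i-j_{i+1}^3\quad(1\le i<s),\qquad \zeta_s=j_s.$$

**Lemma 4:** Each $\zeta\in\mathbb Z^s$ is the code of only finitely many $N$. If $\zeta_s\ge2+\sum_{i<s}\zeta_i^2$, then $\zeta$ is the code of at least $\zeta_s$ consecutive integers.

**Proof:** The code determines $j_1$, and $4N<(j_1+1)^4$ by (3). For the second assertion, define $j_s=\zeta_s$ and $j_i=j_{i+1}^3+\zeta_i$. By downward induction and (4), $\rho(j_i)=j_{i+1}$ and $j_i\ge j_{i+1}\ge\zeta_s$. Every $N$ with $|N-j_1^3|\le j_1$ then has code $\zeta$. //

**Lemma 5:** Let $F$ be an integer polynomial in $s$ variables of degree at most $d$, where $d\ge1$. The sequence

$$\hat F_N=h^{3d}F(\zeta(N)),\qquad \hat F_\infty=0,$$

is realizable. The numbers of variables, inequalities and blocks needed are bounded in terms of $s$ and $d$.

**Proof:** Let $\varphi^{(0)}=1$. For $i\ge1$, let $\varphi^{(i)}_N=hj_i$ and $\varphi^{(i)}_\infty=0$. Suppose that $\varphi^{(i-1)}$ is realizable, and consider

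$$f(t)=t^4-4h^2\varphi^{(i-1)}t.$$

At level $\infty$ its minimizer is $0$. At a finite level $f(hj)=h^4(j^4-4j_{i-1}j)$, so its unique minimizer on $G_N$ is $hj_i$.

By (4) and induction, $j_i<2N^{1/3}\le N$. Hence $\pi(hj_i)^2\le4(hj_i)^2\le16h^{4/3}\le h$, because $N\ge2^{12}$. By Lemma 2, $\varphi^{(i)}$ is realizable.

Now $h^3\zeta_i=h^2\varphi^{(i)}-(\varphi^{(i+1)})^3$ for $i<s$, and $h^3\zeta_s=h^2\varphi^{(s)}$. The sequence $\hat F$ is a form of degree $d$ in these sequences and $h^3$, all of which vanish at level $\infty$. Apply Lemma 1 to each monomial. //

## 4. A Reduction to One Interval

Fix integer polynomials $F_1,F_2$ in $s$ variables, of degree at most $d$, with $F_2>0$ on $\mathbb Z^s$. Put

$$\theta_N=F_1(\zeta(N))/F_2(\zeta(N)).$$

In this section, the implied constants and the thresholds in "large $N$" can be computed from $F_1$ and $F_2$.

Let $\Sigma$ be the block system

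$$0\le\omega\le z,\qquad[\hat F_2\,\omega]\le[\hat F_1z].$$

By Lemma 5, it has the following properties when $z=1$.

- At a finite level, every weak solution has $0\le\omega\le\theta_N$.
- If $\theta_N\ge0$, there is a strong solution with $\omega=\min(\theta_N,1)$.
- At level $\infty$, there is a strong solution with $\omega=1$.

The coordinates of these strong solutions are bounded by a computable integer $C$. We add the inequalities $|y_j|\le Cz$ to $\Sigma$.

Suppose that $\Sigma$ has $\ell$ variables and the blocks $(g_i,\mu^i)$, $1\le i\le B$. Set

$$L=4B+4,\qquad\kappa=4(\ell+5B+1)+1,\qquad K=4\kappa+1.$$

Merging the blocks will introduce small errors. We show first that they are harmless. At a finite level, call $y$ an *$\varepsilon$-solution* if it satisfies the linear inequalities of $\Sigma$, has $z=1$, and for each $i$ satisfies

$$g_i\ge-\varepsilon\text{ on }W_N,\qquad\Big\|\mu^i-\sum_t\lambda_i(t)\gamma(t)\Big\|_\infty\le\varepsilon\tag{5}$$

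with some $\lambda_i\ge0$ on $G_N\cap[-L,L]$.

**Lemma 6:** Let $N$ be large and $\alpha\in G_N\cap[0,1]$. If $\Sigma$ has an $h^\kappa$-solution with $\omega\ge\alpha$, then it has a weak solution with $z=1$ and $\omega\ge\alpha$.

**Proof:** By Carathéodory's theorem, each $\lambda_i$ may be taken to have at most five support points. Fix these points. Minimize $\varepsilon\ge0$ over $y$ and the non-negative weights, subject to (5), the linear inequalities of $\Sigma$, $z=1$ and $\omega\ge\alpha$.

This is a finite linear program in at most $\ell+5B+1$ variables, with value at most $h^\kappa$. Its feasible set contains no line, so the value is attained at a vertex. After multiplication by a fixed multiple of $N^4$, all coefficients and right-hand sides are integers of size $O(N^4)$. By Cramer's rule, the value is a rational number with denominator $O(N^{\kappa-1})$. For large $N$ it must be zero, and a $0$-solution is a weak solution. //

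We place block $i$ near the integer $a_i=4i+2$, and reserve $a_0=2$ for a constraint that controls the tolerance. For $0\le i\le B$ define

$$p_i(t)=\prod_{0\le j\le B,\ j\ne i}\pi(t-a_j)^{2K}\ \ge0.$$

The sets $a_i+W_N$ are disjoint subsets of $I_N=G_N\cap[0,L]$. On $a_i+W_N$ we have $\pi(t-a_i)^2\le h$, and $|\pi(t-a_j)|\ge4$ for $j\ne i$. Therefore

$$p_i(t)\ge1,\qquad p_j(t)\le h^Kp_i(t)\qquad(t\in a_i+W_N,\ j\ne i).\tag{6}$$

Introduce a variable $\varepsilon$ and put $g_0(r)=z(r^2-2)^{2\kappa}-\varepsilon$.

**System T:** Find $y$, $\varepsilon$ and $\lambda\ge0$ on $I_N$ which satisfy the linear inequalities of $\Sigma$, $0\le\varepsilon\le z$, and

$$\sum_{i=0}^Bp_i(r)\,g_i(r-a_i)\ge0\qquad(r\in I_N),\tag{7a}$$

$$\Big\|\mu^i-\sum_t\lambda(t)\,p_i(t)\,\gamma(t-a_i)\Big\|_\infty\le\varepsilon\qquad(1\le i\le B).\quad//\tag{7b}$$

**Lemma 7:** (a) If $N$ is large or infinite, every strong solution of $\Sigma$ with $z=1$ extends to a solution of System T with $\sum\lambda(t)=O(1)$.

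(b) If $N$ is large and finite, every solution of System T with $z=1$ yields an $h^\kappa$-solution $y$ of $\Sigma$.

**Proof:** (a) Take $\varepsilon=\delta_N^\kappa$. Then $g_0,\dots,g_B$ are all non-negative on $G_N$. Since the $a_i$ are integers, (7a) holds.

Write $\mu^j=\sum_{t\in W_N}\lambda_j(t)\gamma(t)$. The total weight of $\lambda_j$ is the first coordinate of $\mu^j$, so it is $O(1)$. Set

$$\lambda(a_j+t)=\lambda_j(t)/p_j(a_j+t)\qquad(t\in W_N,\ 1\le j\le B),$$

and let $\lambda$ vanish elsewhere. By (6), its total weight is $O(1)$.

In (7b), the points of $a_i+W_N$ contribute exactly $\mu^i$. By (6), the other points contribute $O(h^K)$. This is zero at level $\infty$, and at most $h^{4\kappa}\le\varepsilon$ for large finite $N$.

(b) Since $\|y\|_\infty\le C$ and $0\le\varepsilon\le1$, every $g_j(r-a_j)$ is $O(1)$ on $[0,L]$. Take $r\in a_i+W_N$ in (7a) and divide by $p_i(r)$. By (6),

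$$g_i\ge-O(h^K)\ \text{ on }W_N\qquad(0\le i\le B).$$

For $i=0$, evaluate this at the minimizer from Lemma 3. The result is $\varepsilon\le\delta_N^\kappa+O(h^K)=O(h^{2\kappa})$. For large $N$, (5) therefore holds with tolerance $h^\kappa$ and weights $\lambda_i(t)=\lambda(t+a_i)p_i(t+a_i)$. //

Call a polynomial program *admissible* if it has the following properties.

- $S$ and $Q$ each consist of one interval and finitely many isolated points.
- $u_{n+1}=0$ and $K_Q$ is bounded.
- Each of the systems (1a) and (2b), taken alone, can be satisfied strictly.
- Programs P and D both attain the value $1$, and $0\le V_N\le1$ for all $N$.

An admissible program satisfies (A1)–(A4), and both of its moment cones are closed.

**Theorem 2:** From $F_1$ and $F_2$ one can compute an admissible program and an integer $N_0$ such that, for $N\ge N_0$,

$$\begin{cases}V_N=0&\text{if }\theta_N<0,\\ \theta_N\le V_N\le\theta_N+1/N&\text{if }0\le\theta_N<1,\\ V_N=1&\text{if }\theta_N\ge1.\end{cases}$$

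The dimensions $n,m$ and the degrees of the data are bounded in terms of $s$ and $d$.

**Proof:** Let $\Delta$ bound the degrees in $r$ and $t$ in (7a) and (7b). Enlarge $y$ by $\varepsilon$, by variables $\Gamma_0,\dots,\Gamma_\Delta$ for the coefficients in (7a), and by variables $M_0,\dots,M_\Delta$ for the moments of $\lambda$. For a rational matrix $J$ independent of $N$, System T becomes

$$Jy\ge0,\qquad \sum_t t^j\lambda(t)=M_j\quad(0\le j\le\Delta),\tag{8a}$$

$$\sum_{j=0}^\Delta\Gamma_jr^j\ge0\qquad(r\in I_N).\tag{8b}$$

Choose an integer $R>1$ that bounds all coordinates of the solutions supplied by Lemma 7(a). Our program maximizes $\omega$ subject to (8a), (8b) and

$$|y_j|\le R\ \text{ for all }j,\qquad z\le1,\qquad\omega\le1.\tag{8c}$$

To put it in the form of Program D, let $A^Ty=(M_0,\dots,M_\Delta,Jy)$, $c=0$, $u_{n+1}=0$ and $-b^Ty=\omega$. On $[0,L]$, take $u(t)=(1,t,\dots,t^\Delta,0,\dots,0)$. Add one isolated point to $S$ for the unit slack column of each row of $J$. Let $Q$ consist of $[0,L]$ for (8b) and isolated points for the inequalities in (8c). The size bounds follow from Lemma 5.

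The set $K_Q$ is bounded. The vector $y$ with $\Gamma_0=1$ and all other entries zero satisfies (8b) and (8c) strictly. The vector $x$ with entry $1$ in the first coordinate and in the slack coordinates, and $0$ elsewhere, has $u^T(t)x=1$ on $S$.

The zero solution is feasible on every grid, so $0\le V_N\le1$. Lemma 7(a) at level $\infty$ shows that Program D attains $V=1$. Program P attains $1$ at $x=0$, with $\eta$ the unit weight on the inequality $\omega\le1$. Thus the program is admissible.

Let $N$ be large. If $\theta_N\ge0$, Lemma 7(a) gives $V_N\ge\min(\theta_N,1)$. If $\theta_N<1$, let $\alpha$ be the least point of $G_N\cap[0,1]$ that exceeds $\theta_N$. No weak solution of $\Sigma$ has $z=1$ and $\omega\ge\alpha$. By Lemmas 6 and 7(b), no solution of System T has these properties either.

System T is homogeneous, so a feasible solution with $z>0$ has $\omega<\alpha z\le\alpha$. A feasible solution with $z=0$ has $\omega=0$. Hence $V_N\le\alpha$. Finally, $\alpha=0$ if $\theta_N<0$, and $\alpha\le\theta_N+h$ otherwise. //

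**Remark 2:** The exceptional small grids can be removed. Stretch both intervals to $[0,N_0L]$, use the data $u(t/N_0)$ and $v(r/N_0)$ there, and relabel the isolated points. The new program is admissible, has the same dimensions and degrees, and has $V_{N_0N}$ as its $N$-th grid value.

## 5. Lower Bounds for Separably-infinite Programs

We use the theorem of Davis, Putnam, Robinson and Matiyasevich [10]. For every recursively enumerable set $E$ of integer tuples, there is an integer polynomial $H$ such that

$$a\in E\iff H(a,\xi)=0\text{ for some integer tuple }\xi.\tag{9}$$

**Theorem 3:** There is an absolute constant such that (a) and (b) hold for the admissible programs whose dimensions and degrees do not exceed it.

(a) No algorithm decides whether $V_N\to V$. This remains true under the promise that either $V_N=1$ for every $N$, or $V_N=0$ on arbitrarily long runs of consecutive $N$.

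(b) No algorithm decides whether $V_N>0$ for some $N$, even when every $V_N$ is $0$ or $1$. Among the programs that have such an $N$, the least one is not bounded by any computable function of the data.

**Proof:** Fix a recursively enumerable set $E\subset\mathbb Z$ that is not recursive, and take $H$ from (9). Given $a$, put $H_a(\zeta)=H(a,\zeta_1,\dots,\zeta_{s-1})$. The number $s$ and a bound on the degree are independent of $a$.

For (a), apply Theorem 2 and Remark 2 with $F_1=2H_a^2-1$ and $F_2=1$. If $a\notin E$, then $\theta_N\ge1$ always, and all grid values are $1$. If $a\in E$, fix a zero of $H_a$ and let $\zeta_s$ grow. By Lemma 4, $\theta_N=-1$ on arbitrarily long runs. Arbitrarily long runs remain after the stretching in Remark 2. A test for convergence would thus decide $E$.

For (b), use $F_1=1-2H_a^2$ instead. Every grid value is $0$ or $1$, and the value $1$ occurs exactly when $a\in E$. With a computable bound on its first occurrence, we could decide $E$ by solving finitely many linear programs. //

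**Remark 3:** By [4, Lemma 3 and Remark 3], these programs have optimal solutions supported on at most $n$ points of $S$ and $m$ points of $Q$. In Theorem 3 these numbers are bounded absolutely. The support bounds therefore give no computable estimate for a uniform mesh.

In Theorem 1 the cluster points of $V_N$ are algebraic or infinite. For a single separably-infinite program they need not even be computable.

**Theorem 4:** Let $\beta\in(0,1]$ be the limit of a computable nondecreasing sequence of rationals. There is an admissible program with $\limsup_N(V-V_N)=\beta$. In particular, this upper limit can be a noncomputable number.

**Proof:** The set $E=\{(a,a')\in\mathbb Z^2:0\le a<\beta(1+a'^2)\}$ is recursively enumerable. Take $H$ from (9), with its arguments named $\zeta_1,\dots,\zeta_{s-1}$. Apply Theorem 2 with $F_2=1+\zeta_2^2$ and

$$\frac{F_1}{F_2}=1-\frac{\zeta_1}{1+\zeta_2^2}+(1+\zeta_1^2)H^2.$$

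Let $N\ge N_0$. If $H\ne0$ at $\zeta(N)$, then $\theta_N\ge1$ and $V_N=V$. If $H=0$, then $V-V_N$ is within $1/N$ of $\zeta_1/(1+\zeta_2^2)<\beta$. By Lemma 4, each pair in $E$ occurs in this way for infinitely many $N$. These quotients have supremum $\beta$.

For the last assertion, let $\beta$ be the sum of $4^{-a}$ over a recursively enumerable, nonrecursive set of positive integers $a$. //

To control the error when it does tend to zero, we need a stronger form of (9).

**(FF)** The polynomial $H$ in (9) can be chosen so that, for each $a$, there are only finitely many solutions $\xi$.

The preprint [11], discussed further in [3], states that every recursively enumerable set of tuples of natural numbers has a Diophantine representation with exactly one tuple of natural witnesses for each member. This implies (FF). Write each integer parameter as a difference of two natural numbers with product zero, and each natural number as a sum of four squares. Because [11] is recent, we carry (FF) as a hypothesis. It is used only in the next theorem. The passage from finitely many witnesses to a noneffective bound follows Matiyasevich [9].

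**Theorem 5:** Assume (FF).

(a) There is an admissible program with $V_N\to V$ such that, for every computable nondecreasing unbounded function $f$ from the positive integers to themselves,

$$V-V_N>1/f(N)\quad\text{for infinitely many }N.$$

(b) The problem of deciding whether $V_N\to V$ for an admissible program is $\Pi^0_3$-complete.

**Proof:** Given an integer polynomial $H(\zeta_1,\dots,\zeta_{s-1})$, apply Theorem 2 with $F_2=1+\zeta_1^2$ and

$$\Phi=H^2+\Big(\zeta_s-2-\sum_{i<s}\zeta_i^2\Big)^2,\qquad\frac{F_1}{F_2}=1+\Phi-\frac1{1+\zeta_1^2}.$$

Let $Z_a$ be the set of $N$ with $\Phi(\zeta(N))=0$ and $\zeta_1(N)=a$. For $N\ge N_0$, the error $V-V_N$ vanishes outside the sets $Z_a$, while

$$\frac1{1+a^2}-\frac1N\le V-V_N\le\frac1{1+a^2}\qquad(N\in Z_a).\tag{10}$$

Hence $V_N\to V$ exactly when every $Z_a$ is finite. By Lemma 4, the solutions of $H(a,\cdot)=0$ partition $Z_a$ into non-empty finite sets, one for each solution.

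(a) Let $H$ represent a nonrecursive set $E\subset\mathbb Z$ as in (FF). Then $V_N\to V$, and $Z_a$ is non-empty exactly when $a\in E$.

Suppose that $V-V_N\le1/f(N)$ for all $N\ge N_1$. Given $a$, put $k=3(1+a^2)$ and compute $N_2\ge\max(N_0,N_1,k)$ with $f(N_2)\ge k$. An element $N\ge N_2$ of $Z_a$ would give $2/k\le V-V_N\le1/k$ by (10). So a search below $N_2$ decides whether $a\in E$, a contradiction.

(b) The statement $|V_N-V|\le1/k$ is decidable, so convergence is a $\Pi^0_3$ property. Conversely, let $X$ be a $\Pi^0_3$ set. Finiteness of recursively enumerable sets is $\Sigma^0_2$-complete [13]. Hence there is a recursively enumerable $E\subset\mathbb Z^3$ such that $e\in X$ exactly when, for every $a$, only finitely many $a'$ satisfy $(e,a,a')\in E$.

Represent $E$ as in (FF), substitute the given $e$, and use the resulting polynomial as $H$, with $\zeta_1=a$. Every $Z_a$ is finite exactly when $e\in X$. //

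So far we have used the alternative $u_{n+1}=0$ in (A1). We finish with the stronger hypotheses of [4, Remark 2].

**Theorem 6:** Consider polynomial programs in which $K_S$ and $K_Q$ are non-empty and bounded and both moment cones are closed. For each of them, $V_N\to V$. However, no algorithm decides whether $V_N=V$ for all $N$, and none decides whether $V_N=V$ for some $N$.

**Proof:** The polyhedra cut out by the grid inequalities contain $K_S$ and $K_Q$, and converge to them in the Hausdorff metric. Otherwise convexity would give points of these polyhedra, for arbitrarily large $N$, at a fixed positive distance from the limiting set. A cluster point would satisfy every inequality, which is impossible.

By linear programming duality, $V_N$ is for large $N$ the max-min of $c^Tx+y^TAx-b^Ty$ over the two polyhedra. By [4, Lemma 2], $V$ is the same max-min over $K_Q$ and $K_S$. So $V_N\to V$.

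Now take a program from the proof of Theorem 3. Append the equation $\omega=1$ to (2a), and set $b=0$. For every equation in (2a), add two isolated points to $S$. Their columns are the corresponding unit vector and its negative, and both have objective coefficient $-1$.

This adds the bounds $|x_j|\le1$ to (1a) and leaves (2b) unchanged. Half of the former strict solution of (1a), extended by a zero, is still strict. Thus both constraint sets are non-empty and bounded, and both moment cones are closed.

The new value is $0$. A new grid value is $0$ exactly when the equations can be met without the added columns, that is, when the old grid value is $1$. Both assertions follow from Theorem 3. //

## 6. Conclusion

The duality theory of semi-infinite programs carries over to separably-infinite programs, but the effective theory of their uniform discretization does not. With one-dimensional index sets and polynomial data, any finite number of column families gives grid values whose limiting behavior can be computed. One interval of columns coupled to one interval of inequalities makes convergence undecidable.

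Our programs are degenerate by design, and we have made no attempt to keep them small. The results concern a common uniform mesh on both index sets, with the constraints imposed exactly. They do not address methods that move the grid points or relax the constraints. We do not know whether convergence remains undecidable when $N$ is restricted to powers of two.
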